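# Saturation and the Capacity of Shifts in a Single-Layer Neural Network with Random Inputs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A network with $n$ input neurons, each with a trainable shift, and $q$ output neurons has enough parameters for about $(1+1/q)n$ patterns. We ask whether it can learn that many when $n$ is large and the input coordinates are independent copies of a bounded random variable. The answer depends on the tails of the sigmoid.

If the sigmoid is Lipschitz and saturates, and the inputs have a density, then with probability tending to one every choice of outputs in $(-1,1)$ on $(1+1/q-\varepsilon)n$ patterns can be learned exactly. For tanh, with one output and inputs in an interval of length $\ell$, a prescribed nonconstant choice of outputs on $(1+2\ell/\pi+\varepsilon)n$ patterns can be learned with probability tending to zero. For one output and a class of smooth odd sigmoids containing tanh and the arctangent, we determine the capacity per input to first order as the scale of the inputs tends to zero.

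## 1. INTRODUCTION

The number of patterns that a network can store has been studied for threshold units (Reference 1) and for real outputs (References 2 through 5). For smooth sigmoids, a standard method is to show that a Jacobian has full rank and then to cancel the output at the base point with a second copy of the neurons. Madden and Thrampoulidis (Reference 5) determine the capacity of two-layer networks in this way, up to a factor of about two. The parameters at which the differential of a tanh network has full rank are described in Reference 6. Networks with frozen weights and trained shifts are universal approximators for suitable activations that vanish on a half-line (Reference 7). Trainable sigmoids on individual input lines have been studied for classification (Reference 8). None of these works determines how many real outputs a shift can store.

Martin (Reference 9) bounded the capacity of a layered network by counting its weights and shifts. In his networks each input passes through a shifted sigmoid before it meets any weight. With one input, one output and three patterns, he found that a saturating sigmoid learns all strictly monotone data, whereas the arctangent does not. Is this an accident of the smallest network, or does saturation affect the leading term of the capacity?

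We show that it affects the leading term. Take one layer of weights, one output, and $n$ independent, identically distributed, bounded inputs with a density. Martin's count is then $2n+1$.

- Every Lipschitz sigmoid that saturates attains the count up to $o(n)$.
- With tanh and inputs in $[0,1]$, the capacity is below $1.64n$, although the Jacobian has full rank up to $2n+1$ patterns.
- With tanh and inputs uniform on $[-a,a]$, the capacity per input is $1+8a/(\pi\sqrt{15})+o(a)$ as $a\to0$.

The duplication method cannot give the lower bounds, because each input feeds a single neuron. The rank of the Jacobian cannot give the upper bounds.

Section 2 describes the network. Section 3 interprets a shift as a position on a curve and gives a criterion for learning all outputs. The three main theorems are stated in Section 4 and applied in Section 5. Section 6 summarizes. The technical proofs, with the sources of the methods used, are in the Appendix.

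## 2. THE SINGLE-LAYER NETWORK AND ITS EQUATIONS OF LEARNING

Throughout, a *sigmoid* is a Lipschitz nondecreasing function $S:\mathbb R\to[-1,1]$ that has limits $\pm1$ at $\pm\infty$ and is strictly increasing where $|S|<1$. It *saturates* if it attains both limits.

The network has weights $W=(w_{li})\in\mathbb R^{q\times n}$, input shifts $\beta\in\mathbb R^n$ and output shifts $b\in\mathbb R^q$. Let $x_{ji}$ be coordinate $i$ of pattern $j$, for $j=1,\dots,k$. Define $k\times q$ matrices $\Phi$ and $F$ by

$$\Phi_{jl}(W,\beta,b)=\sum_{i=1}^n w_{li}S(x_{ji}+\beta_i)+b_l,\qquad F_{jl}=S(\Phi_{jl}).\tag{2.1}$$

A *target* is a matrix $O\in(-1,1)^{k\times q}$. It is *learnable* if the equations of learning $F(W,\beta,b)=O$ have a solution. As in References 9 and 10, it is a *stable value* if every continuous map that is uniformly close enough to $F$ takes the value $O$.

The $x_{ji}$ will be independent copies of a bounded nonconstant random variable $X$. We fix $S$, $X$ and $q$, put $k=\lfloor\alpha n\rfloor$, and let $n\to\infty$. An event holds *with high probability* (w.h.p.) if its probability tends to one.

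**Definition 2.1** - The *lower capacity* $\underline\alpha$ is the supremum of those $\alpha$ for which, w.h.p., every target is a stable value. The *upper capacity* $\overline\alpha$ is the infimum of those $\alpha$ for which an independent, uniformly distributed target is, w.h.p., not learnable.

**Remark 2.1** - Learnability and stability both survive the deletion of patterns. Also, $F$ is locally Lipschitz in $nq+n+q$ parameters, so its range has measure zero once $k$ exceeds Martin's bound $n+1+n/q$. Therefore

$$\underline\alpha\le\overline\alpha\le1+1/q.\tag{2.2}$$

The term $1/q$ is the share of the input shifts. ////

## 3. INTERPRETATION OF THE SHIFTS

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a function of $X$ or the operator norm of a matrix. For a single shift $\beta\in\mathbb R$, let

$$f_\beta(x)=S(x+\beta)-\mathbb E S(X+\beta),\qquad \phi_\beta=f_\beta/\|f_\beta\|\quad\text{when }\|f_\beta\|\ne0.\tag{3.1}$$

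The output shifts absorb the centering and the weights absorb the normalization. So choosing an input shift amounts to choosing a point on the curve $\beta\mapsto\phi_\beta$ in the unit sphere of $L^2$.

**Remark 3.1** - If $X$ takes three values, this sphere is, for centered functions, a circle. The ratio in Martin's Equation 4.8 is a coordinate on it, and his Propositions 4.1 and 4.2 concern the part of the circle that the curve covers. When $X$ has a density, we shall see that saturation makes the curve visit infinitely many nearly orthogonal directions. For tanh the curve has finite length. ////

Both of our lower bounds use the following criterion, in which $\mathbb R^{k\times q}$ may carry any norm $|\cdot|_*$.

**Proposition 3.1** - Suppose that $\rho>0$ and that $s$ is a continuous map from $\{|Y|_*\le\rho\}$ to the parameter space with $|\Phi(s(Y))-Y|_*\le\rho/2$ for all $Y$. Then every target is a stable value.

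**Proof** - Let $Y_0=S^{-1}(O)$, taken entrywise. Scaling $(W,b)$ scales $\Phi$, so we may assume that $\rho\ge2|Y_0|_*+2$. Choose $r\in(0,1]$ so that $S$ maps the closed ball of radius $2r$ about $Y_0$ into the open cube. Let $\chi$ be a continuous $[0,1]$-valued function, supported in that ball and equal to one on the concentric ball of radius $r$.

If $\tilde F$ is continuous and close enough to $F$, then

$$\tilde\Phi=\Phi+\chi(\Phi)\,(S^{-1}\circ\tilde F-\Phi)$$

is well defined, continuous, and within $r$ of $\Phi$. The map $Y\mapsto Y-\tilde\Phi(s(Y))+Y_0$ sends the ball of radius $\rho$ into itself. By Brouwer's theorem, $\tilde\Phi=Y_0$ at some parameter. There $|\Phi-Y_0|_*\le r$, so $\chi(\Phi)=1$ and $\tilde F=O$. ////

## 4. CAPACITY FOR RANDOM INPUTS

**Definition 4.1** - Let $t_+=\sup\{t:S(t)<1\}\le\infty$. The upper tail of $S$ is *thin* if, for every $\delta>0$,

$$\frac{1-S(t+\delta)}{1-S(t)}\to0\quad\text{as }t\uparrow t_+.$$

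The lower tail is thin if $-S(-t)$ has a thin upper tail.

A sigmoid that saturates has thin tails, and so does the error function. The logistic function, tanh and the arctangent do not.

**Theorem 4.1** - If $S$ has at least one thin tail and $X$ is bounded with a density, then for every $q\ge1$,

$$\underline\alpha=\overline\alpha=1+1/q.$$

Most of the inputs are used near one fixed shift, where their weights and shifts together reach a small ball of outputs. This ball is far from the origin. An arbitrarily small fraction of the inputs moves it to the origin, since each of them has as many nearly orthogonal features to choose from as we wish. Proposition 3.1 then applies.

For the opposite direction, let $(G_\beta)$ be the centered Gaussian process with covariance $\langle\phi_\beta,\phi_{\beta'}\rangle$, and set

$$\Delta=\mathbb E\sup_\beta G_\beta^2.\tag{4.1}$$

This is understood as the supremum of the corresponding expectations over finite sets of shifts.

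**Theorem 4.2** - Let $q=1$. Suppose that $S$ is $C^2$, that $S'>0$, and that $S''/S'$ is bounded. Let $X$ be bounded and nonconstant. If $\alpha>\Delta$, then the probability that a prescribed nonconstant target is learnable tends to zero, uniformly in the target. In particular, $\overline\alpha\le\Delta$.

For inputs of small scale, this bound is sharp to first order.

**Theorem 4.3** - Let $q=1$. Suppose that $S$ is odd and $C^3$, that $S'>0$, and that $S''/S'$ and $S'''/S'$ are bounded. Let $X=aZ$, where $Z$ is bounded and its support has at least three points. Put

$$K=\sup|S''/S'|,\qquad \nu=\frac{\min_{c_0,c_1}\|Z^2-c_0-c_1Z\|}{\|Z-\mathbb EZ\|}.$$

Then, as $a\downarrow0$, both $\underline\alpha$ and $\overline\alpha$ equal

$$1+\frac{2K\nu}{\pi}\,a+o(a).\tag{4.2}$$

**Example 4.1** - If $Z$ is uniform on $[-1,1]$, then $\nu=2/\sqrt{15}$. The coefficient of $a$ is $8/(\pi\sqrt{15})\approx0.66$ for tanh, where $K=2$. It is half as large for Martin's sigmoid $\frac2\pi\tan^{-1}$, where $K=1$. By contrast, a saturating sigmoid has capacity $2$ per input for every $a>0$. ////

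The three theorems are proved in the Appendix.

## 5. APPLICATIONS

**Theorem 5.1** - Under the hypotheses of Theorem 4.2,

$$\overline\alpha\le\Delta\le1+\frac2\pi\Lambda,\qquad\text{where }\Lambda=\int_{\mathbb R}\|\partial_\beta\phi_\beta\|\,d\beta.$$

If $S=\tanh$ and $X$ lies in an interval of length $\ell$, then $\Lambda\le\ell$.

**Proof** - Take finitely many shifts in increasing order, with features $\phi_1,\dots,\phi_D$ and Gaussian variables $G_1,\dots,G_D$. Then

$$\max_dG_d^2\le G_1^2+\sum_{d<D}(G_{d+1}^2-G_d^2)_+.$$

The variables $G_{d+1}-G_d$ and $G_{d+1}+G_d$ are independent, so

$$\mathbb E(G_{d+1}^2-G_d^2)_+=\tfrac1\pi\|\phi_{d+1}-\phi_d\|\,\|\phi_{d+1}+\phi_d\|\le\tfrac2\pi\|\phi_{d+1}-\phi_d\|.$$

Summing gives the first assertion.

For the second, let $X\in[x_0,x_0+\ell]$ and $T=\tanh(X+\beta)$. Since $\partial_\beta T=1-T^2$,

$$\|\partial_\beta\phi_\beta\|=\frac{\operatorname{dist}(T^2,\operatorname{span}\{1,T\})}{\|T-\mathbb ET\|}\le\frac{\|(T-m)(T-\mathbb ET)\|}{\|T-\mathbb ET\|}$$

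for every constant $m$. Take $m$ to be the midpoint of $\tanh(x_0+\beta)$ and $\tanh(x_0+\ell+\beta)$. The right side is then at most half the difference of these two numbers, and that difference has integral $2\ell$ over $\beta$. ////

For inputs in $[0,1]$ this gives $\overline\alpha\le1+2/\pi<1.64$ with tanh. With the rescaled logistic function $\tanh(t/2)$ it gives $\overline\alpha\le1+1/\pi<1.32$.

**Remark 5.1** - Dimension theory does not detect this loss. For tanh, at $w_i=1$ and $\beta_i=0$, the partial derivatives of $\Phi$ are the values of the functions $1$, $\tanh x_i$ and $1-\tanh^2x_i$ at the patterns. These $2n+1$ functions are analytic and linearly independent. If $X$ has a density, the Jacobian therefore has rank $k$ almost surely for every $k\le2n+1$, and there is a nonempty open set of stable values. Yet for $X$ uniform on $[0,1]$ and $k\ge1.64n$, w.h.p. a prescribed nonconstant target is not a value at all. ////

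For sigmoids with a log-concave derivative, the two behaviors are the only possibilities.

**Theorem 5.2** - Let $q=1$, and let $S$ be $C^2$ with $S'$ positive and log-concave.

(a) If $S''/S'$ is unbounded, then $\underline\alpha=2$ for every bounded $X$ with a density.

(b) If $S''/S'$ is bounded, then $\overline\alpha\le1+O(a)$ as $a\downarrow0$, for $X=aZ$ with $Z$ bounded and nonconstant.

**Proof** - See Appendix.

**Remark 5.2** - Equation 2.1 also describes a network with a frozen hidden layer, trained hidden shifts and trained output weights, provided that the patterns are the coordinate vectors and the frozen weights are independent copies of $X$. In that setting, Theorem 4.1 says that each hidden shift stores asymptotically one real number. Theorem 4.3 says that for tanh and small frozen weights it stores only a fraction of one, proportional to their scale. ////

## 6. SUMMARY AND CONCLUSIONS

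The advantage of saturation that Martin observed with three patterns persists in large single-layer networks with independent bounded inputs. When the inputs have a density, one thin tail of a Lipschitz sigmoid makes the parameter count asymptotically exact, for all targets at once. For tanh or the arctangent with one output and inputs of small scale, the shifts deliver only a small part of their count, and we have computed that part to first order.

Three questions remain. We have not determined the $o(n)$ term in Theorem 4.1. We do not know the capacity of tanh at a general input scale. We have not treated saturating sigmoids that are continuous but not Lipschitz, which Martin's three-pattern result allows.

## Appendix

### PROOFS OF THEOREMS 4.1, 4.2, 4.3 AND 5.2

For a function $f$, let $M[f]$ be the $k\times n$ matrix $(f(x_{ji}))$, and let $f^{(i)}$ be its $i$-th column. A function is *centered* if $\mathbb Ef(X)=0$. Positive constants $c$ and $C$ do not depend on $n$. Besides elementary probability, Gaussian concentration and Sudakov's inequality (Reference 11), we use four published facts.

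**Fact A.1** (References 11 and 12) - If $f$ is centered, then $\mathbb E\|M[f]\|\le C(\sqrt k+\sqrt n)\|f\|_{L^4}$. If also $|f|\le1$, then

$$P\{\|M[f]\|>C(\sqrt k+\sqrt n+t)\}\le2e^{-t^2}.$$

Both constants are absolute, and the second bound also holds for standard Gaussian entries.

**Fact A.2** (Gordon, Reference 13) - If $G$ is a standard Gaussian matrix with $k$ rows, $g$ is a standard Gaussian vector, and $T$ is a set of unit vectors, then

$$\mathbb E\inf_{t\in T}|Gt|\ge\sqrt{k-1}-\mathbb E\sup_{t\in T}\langle g,t\rangle.$$

**Fact A.3** (Reference 14) - If $k/m\to y>1$, the least singular value of a standard Gaussian $k\times m$ matrix, divided by $\sqrt m$, tends to $\sqrt y-1$ in probability.

**Fact A.4** (Reference 15, Theorems 3.1 and 6.7) - Let $U$ be a function of independent variables, and let $U_i$ be its infimum over the $i$-th variable. If $\sum_i(U-U_i)^2\le v$, then $\operatorname{Var}U\le v$ and $P\{U>\mathbb EU+t\}\le e^{-t^2/2v}$.

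**Observation A.1** - Suppose that $\sum_i|\langle z,u_i\rangle|\ge r|z|$ for all $z\in\mathbb R^k$. Then every $Y$ with $|Y|\le r$ equals $\sum_i\omega_iu_i$ with $|\omega_i|\le1$, and the $\omega_i$ can be chosen continuous in $Y$. Indeed, the left side is the support function of the polytope $\sum_i[-1,1]u_i$, which therefore contains the ball. Triangulate the polytope, choose coefficients at the vertices, and interpolate linearly.

**Lemma A.1** - Let $|X|\le a_0$ and $k=O(n)$. W.h.p., for all $w\in\mathbb R^n$ and all centered $1$-Lipschitz functions $r_1,\dots,r_n$ on $[-a_0,a_0]$,

$$\Big|\sum_iw_ir_i^{(i)}\Big|\le C\sqrt n\,|w|.$$

**Proof** - With $\chi_s(x)=1_{x>s}-P\{X>s\}$, we have

$$r_i=\int_{-a_0}^{a_0}r_i'(s)\chi_s\,ds.\tag{A.1}$$

The norm in question is thus at most $|w|\int\|M[\chi_s]\|\,ds$. By Fact A.1, $\mathbb E(\|M[\chi_s]\|-C\sqrt n)_+$ is bounded uniformly in $s$. Integrate and apply Markov's inequality. ////

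The next lemma is an inequality of Kashin type, for columns that come in dependent pairs. Its proof follows the method of References 16 and 17.

**Lemma A.2** - Let $f$ and $f'$ be bounded centered functions that are linearly independent in $L^2$. Fix $\gamma>0$. Suppose that $m'\le m$, that $\gamma n\le m\le n$, and that $\gamma n\le k\le m+m'-\gamma n$. There is $c>0$, depending only on $\gamma$ and the law of $(f(X),f'(X))$, such that w.h.p.

$$N(z):=\sum_{i\le m}|\langle z,f^{(i)}\rangle|+\sum_{i\le m'}|\langle z,f'^{(i)}\rangle|\ge cn|z|\quad\text{for all }z\in\mathbb R^k.$$

**Proof** - By Fact A.1, w.h.p. the seminorm $N$ satisfies $N(z)\le C_1n|z|$ for all $z$.

For a fixed unit vector $z$, the variable $\langle z,f^{(i)}\rangle$ has variance $\|f\|^2$ and bounded fourth moment. The Paley–Zygmund and Hoeffding inequalities give $P\{N(z)\le2c_1n\}\le e^{-c_1n}$ for some $c_1>0$.

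Call a unit vector *compressible* if it lies within $\rho$ of a unit vector with at most $\rho k$ nonzero coordinates. For small $\rho$, the latter vectors have a $\rho$-net of size at most $e^{c_1n/2}$. Fix such a $\rho\le c_1/(2C_1)$. Then w.h.p. $N(z)\ge c_1n$ for all compressible $z$.

Now let $z$ be an incompressible unit vector. Deleting its $\lfloor\rho k\rfloor$ largest coordinates leaves a vector $z^\flat$ with $|z^\flat|\ge\rho/2$ and $\|z^\flat\|_\infty\le(\rho k)^{-1/2}$. By Lindeberg's central limit theorem, the pair $(\langle z^\flat,f^{(i)}\rangle,\langle z^\flat,f'^{(i)}\rangle)$ is within $o(1)$ of a Gaussian pair in the bounded Lipschitz metric, uniformly in $z$. The densities of that Gaussian pair and of its marginals are bounded uniformly in $z$.

Condition on the deleted coordinates. For each fixed $\delta\in(0,1)$ and all large $n$, we obtain

$$\mathbb Ee^{-|\langle z,f^{(i)}\rangle|/\delta}\le C_2\delta,\qquad \mathbb Ee^{-(|\langle z,f^{(i)}\rangle|+|\langle z,f'^{(i)}\rangle|)/\delta}\le(C_2\delta)^2,$$

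with $C_2$ independent of $\delta$. Hence $P\{N(z)\le\delta n\}\le e^n(C_2\delta)^{m+m'}$.

The incompressible vectors contain a $\delta/(2C_1)$-net of themselves of size at most $(C_3/\delta)^k$. The union bound over this net is at most $C_4^n\delta^{\gamma n}$, which tends to zero if $\delta$ is small enough. So w.h.p. $N(z)\ge\delta n/2$ for all incompressible $z$. ////

The third lemma is a Lindeberg replacement argument in the manner of References 18 and 19. We prove it because the entries within a block are dependent.

**Lemma A.3** - Fix a bounded centered random vector $\xi\in\mathbb R^D$ and a constant $C_0$, and let $k,m\le C_0n$. Let $\mathcal M$ be a $k\times mD$ matrix whose $km$ blocks of size $1\times D$ are independent copies of $\xi$. Let $\mathcal G$ be the analogous matrix with centered Gaussian blocks of the same covariance.

Let $V$ be a nonempty nonrandom set of vectors $v=(v_1,\dots,v_m)\in(\mathbb R^D)^m$ with $|v|\le C_0$ and $\max_i|v_i|\le n^{-2/5}$. Let $h\in\mathbb R^k$ be nonrandom with $\sum_j|h_j|^3\le C_0n$. Put

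$$d(\mathcal M)=n^{-1/2}\inf_{v\in V}|\mathcal Mv+h|,$$

and define $d(\mathcal G)$ likewise. There is a nonrandom $d_*=d_*(n,V,h)$ such that $d(\mathcal M)-d_*$ and $d(\mathcal G)-d_*$ tend to zero in probability. Moreover, for each $\varepsilon>0$ and all large $n$,

$$P\{d(\mathcal M)\le d_*-\varepsilon\}\le e^{-c(\varepsilon)n}.$$

These assertions are uniform in $k$, $m$, $V$ and $h$.

**Proof** - We may assume that $V$ is closed. Let $R=\sqrt{n(1+d^2)}$. Let $v$ be a minimizer for $\mathcal M$, and put $r=\mathcal Mv+h$. Changing block $(j,i)$ increases $R$ by at most $C(|r_j||v_i|+|v_i|^2)/R$. The squares of these bounds add up to at most

$$C(|r|^2|v|^2+k|v|^4)/R^2\le C.$$

By Fact A.4 applied to $-R$, the variable $R(\mathcal M)$ has bounded variance and a subgaussian lower tail. The variable $R(\mathcal G)$ is a $C$-Lipschitz function of standard Gaussians, so it too has bounded variance. Define $d_*$ by $n(1+d_*^2)=(\mathbb ER(\mathcal G))^2$. Since $R\ge\sqrt n$, it remains only to prove that

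$$\mathbb ER(\mathcal M)^2-\mathbb ER(\mathcal G)^2=o(n).\tag{A.2}$$

Take an $\varepsilon$-net $V_\varepsilon\subset V$ of size at most $(C/\varepsilon)^{Cn}$, and put

$$H=-\lambda^{-1}\log\sum_{v\in V_\varepsilon}e^{-\lambda|\mathcal Mv+h|^2}.$$

The quantities $\mathbb E\|\mathcal M\|^2$, $\mathbb E\|\mathcal G\|^2$ and $|h|^2$ are $O(n)$. So, for either matrix, $\mathbb EH$ differs from $\mathbb ER^2-n$ by at most $Cn(\varepsilon+\lambda^{-1}\log(C/\varepsilon))$.

Fix $\varepsilon$ and $\lambda$, and replace the blocks by Gaussian blocks one at a time. Write $r=r(v)$ for the residual with the current matrix, and $\langle\cdot\rangle$ for the average over $V_\varepsilon$ with weights proportional to $e^{-\lambda|r|^2}$. The third derivative of $H$ in block $(j,i)$, in the direction $\zeta\in\mathbb R^D$, is bounded by

$$C_\lambda|\zeta|^3n^{-6/5}\big(1+\langle|r_j|^3\rangle\big).$$

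Let $\langle\cdot\rangle_j$ be the average with row $j$ omitted from the weights. Since $|r_j|^3$ increases with $|r_j|$ and $e^{-\lambda r_j^2}$ decreases, Chebyshev's association inequality gives $\langle|r_j|^3\rangle\le\langle|r_j|^3\rangle_j$. The latter weights are independent of row $j$. So when block $(j,i)$ is set to $s\zeta$ with $0\le s\le1$, the expectation of $\langle|r_j|^3\rangle$ over the other blocks is at most $C(1+|h_j|^3+|\zeta|^3)$.

Expand $H$ about the value zero of the block. The terms of order at most two have the same expectation for both laws. One replacement therefore changes $\mathbb EH$ by at most $C_\lambda n^{-6/5}(1+|h_j|^3)$, and all of them change it by $O(n^{4/5})$. Letting $n\to\infty$, then $\lambda\to\infty$, then $\varepsilon\to0$ proves Equation A.2. ////

**Proof of Theorem 4.1** - By reflecting $S$ and $X$, we may assume that the upper tail is thin. By Inequality 2.2, it suffices to show that $\underline\alpha\ge\alpha$ for each fixed $\alpha\in(0,1+1/q)$.

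*Step 1: the curve of features.* Let $x_0$ be the essential infimum of $X$, and let $g_\beta=1-S(X+\beta)$. This function is nonzero in $L^2$ for $\beta<\beta_+:=t_+-x_0$. For every $\delta>0$,

$$\|g_\beta1_{X>x_0+2\delta}\|/\|g_\beta\|\to0\quad\text{as }\beta\uparrow\beta_+.$$

Indeed, if $t_+<\infty$, the numerator is eventually zero. Otherwise the ratio is at most

$$\frac{1-S(x_0+2\delta+\beta)}{(1-S(x_0+\delta+\beta))\,P\{X\le x_0+\delta\}^{1/2}},$$

which tends to zero. Since $X$ has no atom at $x_0$, it follows that $g_\beta/\|g_\beta\|\to0$ weakly. In particular its mean tends to zero. Thus $\phi_\beta$ is defined on an interval ending at $\beta_+$, and tends weakly to zero at that end. Consequently, for every $D$ there are features $\phi_1,\dots,\phi_D$ on the curve whose pairwise inner products are at most $1/2$ in absolute value.

Take a bounded Borel version of $S'$, and put $f'_\beta(x)=S'(x+\beta)-\mathbb ES'(X+\beta)$. Then

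$$f_{\beta+t}-f_\beta=\int_0^tf'_{\beta+s}\,ds$$

pointwise. Because $X$ has a density, continuity of translation shows that $\beta\mapsto f'_\beta$ is continuous in $L^4$. Hence $\phi_\beta$ is a nonconstant $C^1$ curve on the interval above. At a point $\beta_0$ where its derivative is nonzero, $f:=f_{\beta_0}$ and $f':=f'_{\beta_0}$ are linearly independent.

*Step 2: a ball of outputs.* Choose $\varepsilon>0$ with $\alpha<(1-\varepsilon)(1+1/q)$. Form disjoint groups of inputs $P_1,\dots,P_q$, each of size $\lfloor(1-\varepsilon)n/q\rfloor$, and $Q_1,\dots,Q_q$, each of size $\lfloor\varepsilon n/q\rfloor$. The remaining inputs get weight zero. Let $P=\bigcup_lP_l$.

For each $l$, apply Lemma A.2 with the sums taken over $P$ and $P_l$, and let $c$ be its constant. Let $\tau\in(0,1)$ and $\rho=c\tau\sqrt n$. By Observation A.1, w.h.p. the following holds. For $Y=(Y_1,\dots,Y_q)$ with $\max_l|Y_l|\le\rho$, there are $\omega_{li},t_i\in[-\tau,\tau]$, continuous in $Y$, such that

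$$n^{-1/2}\Big(\sum_{i\in P}\omega_{li}f^{(i)}+\sum_{i\in P_l}t_if'^{(i)}\Big)=Y_l\qquad(l=1,\dots,q).$$

There is no conflict between outputs, since each $t_i$ occurs for only one $l$.

For $i\in P$, set $\beta_i=\beta_0+t_i$ and $w_{li}=n^{-1/2}(1_{i\in P_l}+\omega_{li})$. After centering, these inputs contribute $h_l+Y_l+e_l$ to column $l$ of $\Phi$, where $h_l=n^{-1/2}\sum_{i\in P_l}f^{(i)}$ and

$$\sqrt n\,e_l=\sum_{i\in P_l}\int_0^{t_i}(f'_{\beta_0+s}-f')^{(i)}ds+\sum_{i\in P}\omega_{li}\int_0^{t_i}(f'_{\beta_0+s})^{(i)}ds.$$

Exchanging sums and integrals gives, for all $Y$ and $l$,

$$|e_l|\le E_\tau:=\int_{-\tau}^{\tau}\big(\|M[f'_{\beta_0+s}-f']\|+\tau\|M[f'_{\beta_0+s}]\|\big)\,ds.$$

By Fact A.1 and continuity in $L^4$, $\mathbb EE_\tau/(\tau\sqrt n)\to0$ as $\tau\to0$, uniformly in $n$. Given $p>0$, fix $\tau$ so that $P\{E_\tau>\rho/4\}\le p$.

*Step 3: moving the ball to the origin.* We claim that for every $\eta>0$, w.h.p. there are weights and shifts on $Q_l$ with

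$$\Big|h_l+\sum_{i\in Q_l}w_{li}f_{\beta_i}^{(i)}\Big|\le\eta\sqrt n.\tag{A.3}$$

The coordinates of $h=h_l$ are independent and have bounded sixth moments, so w.h.p. $\sum_j|h_j|^3\le Cn$ and $|h|^2\le Cn$. Condition on such an $h$, which is independent of the inputs in $Q_l$.

Use Lemma A.3 with $\xi=(\phi_1(X),\dots,\phi_D(X))$ and $m=|Q_l|$. Let $V$ consist of all vectors that obey the size restrictions of the lemma, for a large $C_0$, and have at most one nonzero coordinate in each block.

In the Gaussian model we use a greedy procedure of the kind found in References 20 and 21. Start with the residual $r=h$. At step $i$, let $z$ be a unit vector parallel to $r$. Among the $D$ columns $g_{id}$ of block $i$, select one that maximizes $|\langle z,g_{id}\rangle|$, and subtract from $r$ its projection onto that column. This multiplies $|r|^2$ by $1-\langle z,g_{id}\rangle^2/|g_{id}|^2$.

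Given the past, Sudakov's inequality yields $\mathbb E\max_d\langle z,g_{id}\rangle^2\ge c_0\log D$, with $c_0$ absolute. Also, $k/2\le|g_{id}|^2\le2k$ outside an event of exponentially small probability. For large $n$, the conditional expectation of the factor is therefore at most $1-c_0\log D/(3k)$. After all $m$ steps,

$$\mathbb E|r|^2\le|h|^2D^{-c'},$$

where $c'>0$ does not depend on $D$.

W.h.p. all the numbers $|\langle z,g_{id}\rangle|$ are at most $\log n$, so each coefficient used is at most $2|h|\log n/k\le n^{-2/5}$ in absolute value. By Pythagoras' theorem, their squares add up to at most $2|h|^2/k$. So w.h.p. the coefficient vector is in $V$.

Choose $D$ so large that $P\{d(\mathcal G)\le\eta/2\}\ge1/2$ for large $n$. Then $d_*\le\eta/2+o(1)$, so w.h.p. $d(\mathcal M)<\eta$. This proves Inequality A.3.

Now take $\eta=c\tau/4$, and connect $Q_l$ only to output $l$. With probability at least $1-p-o(1)$, the hypothesis of Proposition 3.1 holds for the norm $\max_l|Y_l|$. Since $p$ is arbitrary, the theorem follows. ////

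**Proof of Theorem 4.2** - Note that $\alpha>\Delta\ge1$. We shall find $c>0$ such that, for any nonrandom subspace $E\subset\mathbb R^k$ of dimension at most two, w.h.p. (uniformly in $E$)

$$\operatorname{dist}\Big(\sum_iw_i\phi_{\beta_i}^{(i)},E\Big)\ge c\sqrt n\,|w|\quad\text{for all }w,\beta.\tag{A.4}$$

This suffices. For a target $O$, let $E$ be spanned by $S^{-1}(O)$ and the constant vector. By Inequality A.4, any solution of the equations of learning has all weights zero, and then $O$ is constant.

*Step 1: reduction to finitely many features.* Let $|X|\le a_0$ and $|S''|\le KS'$. On $[-a_0,a_0]$, the ratio $S'(x+\beta)/S'(\beta)$ lies between $e^{-Ka_0}$ and $e^{Ka_0}$. It follows that

$$\|f_\beta\|\ge e^{-Ka_0}S'(\beta)\,\|X-\mathbb EX\|.$$

So the functions $\phi_\beta$ and their first two derivatives in $x$ are uniformly bounded on this interval. By the Arzelà–Ascoli theorem, the family has finite $\varepsilon$-nets in the Lipschitz seminorm.

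By Lemma A.1, replacing every feature by a nearest member of such a net changes the left side of Inequality A.4 by at most $C\varepsilon\sqrt n|w|$. It is therefore enough to treat each finite subfamily $\phi_1,\dots,\phi_D$, with a constant $c$ that does not depend on the subfamily.

Let $\mathcal M$ be the block matrix formed from $\xi=(\phi_1(X),\dots,\phi_D(X))$. Call $v$ *admissible* if each block has at most one nonzero coordinate. By Lemma A.1, w.h.p.

$$|\mathcal Mv|\le C_1\sqrt n\,|v|\quad\text{for all admissible }v,\tag{A.5}$$

where $C_1\ge1$ does not depend on the subfamily.

As in Reference 19, split an admissible unit vector as $v=v^\sharp+v^\flat$. Here $v^\sharp$ consists of the blocks of norm greater than $n^{-2/5}$, of which there are at most $n^{4/5}$. Put $\sigma=1/(8C_1)$.

*Step 2: the case $|v^\flat|\le\sigma$.* For a fixed admissible unit vector $u$, the coordinates of $\mathcal Mu$ are independent, centered, uniformly subgaussian, and of variance one. Apply Bernstein's inequality to $|\mathcal Mu|^2$, and Hoeffding's inequality to the inner products of $\mathcal Mu$ with an orthonormal basis of $E$. This gives $\operatorname{dist}(\mathcal Mu,E)\ge\frac34\sqrt n$, except with probability $e^{-cn}$.

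There are $e^{o(n)}$ admissible supports of size at most $n^{4/5}$. The unit sphere of each has a $1/(4C_1)$-net of size $e^{o(n)}$. By Inequality A.5, w.h.p. $\operatorname{dist}(\mathcal Mv^\sharp,E)\ge\frac12\sqrt n|v^\sharp|$ for all $v^\sharp$. In the present case $|v^\sharp|\ge3/4$, so

$$\operatorname{dist}(\mathcal Mv,E)\ge\big(\tfrac38-\tfrac18\big)\sqrt n=\tfrac14\sqrt n.$$

*Step 3: the case $|v^\flat|>\sigma$.* Put $\alpha'=(\alpha+\Delta)/2$ and $c_2=\min\{1,\sigma(\sqrt{\alpha'}-\sqrt\Delta)/2\}$.

Fix a set $J$ of at most $n^{4/5}$ blocks, and condition on the columns in $J$. Together with $E$, they span a space $E_J$ of dimension $o(n)$. Choose a net of mesh $c_2\sqrt n/2$ in the ball of radius $(C_1+1)\sqrt n$ in $E_J$. It has $e^{o(n)}$ points.

Suppose that Inequality A.5 holds, that $J$ is the set of blocks of $v^\sharp$, and that $\operatorname{dist}(\mathcal Mv,E)\le c_2\sqrt n/2$. Then some point $h$ of the net satisfies

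$$|\mathcal Mv^\flat+h|\le c_2\sqrt n.\tag{A.6}$$

Fix $h$, and delete the rows on which $|h_j|>L$. For a large constant $L$, at least $\alpha'n$ rows remain. Apply Lemma A.3 to these rows and the blocks outside $J$. Let $V$ be the set of admissible vectors with norm in $[\sigma,1]$ and all blocks of norm at most $n^{-2/5}$.

Write $\mathcal G=G(I\otimes\Sigma^{1/2})$, where $G$ is standard Gaussian and $\Sigma$ is the covariance of $\xi$. Since $\Sigma$ has unit diagonal, $I\otimes\Sigma^{1/2}$ maps the admissible unit vectors onto a set $T$ of unit vectors. With $(G_{id})_{d\le D}$ denoting independent $N(0,\Sigma)$ vectors,

$$\mathbb E\sup_{t\in T}\langle g,t\rangle=\mathbb E\Big(\sum_i\max_dG_{id}^2\Big)^{1/2}\le\sqrt{n\Delta}.$$

Project onto a hyperplane orthogonal to $h$. Fact A.2 and Gaussian concentration then give

$$d(\mathcal G)\ge\sigma(\sqrt{\alpha'}-\sqrt\Delta)-o(1)\ge2c_2-o(1)$$

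w.h.p. By Lemma A.3, the probability that Inequality A.6 holds for some $v^\flat\in V$ is at most $e^{-cn}$. There are $e^{o(n)}$ choices of $J$ and $h$, so w.h.p. it holds for none of them.

Steps 2 and 3 give the constant $\min\{1/4,c_2/2\}$, which does not depend on the subfamily. ////

**Proof of Theorem 4.3** - In this proof, features are regarded as functions of $Z$, and constants do not depend on $a$. Let $\kappa=S''/S'$. Let $1,p_1,p_2$ be the first three orthonormal polynomials of $Z$, with positive leading coefficients. On a fixed interval containing the support of $Z$,

$$\frac{S(\beta+ax)-S(\beta)}{aS'(\beta)}=x+\frac a2\kappa(\beta)x^2+O(a^2).$$

The error is measured in the Lipschitz seminorm and is uniform in $\beta$. After centering and rescaling, a positive multiple of $f_\beta$ is

$$\psi_\beta=p_1+\frac{a\nu}{2}\kappa(\beta)p_2+a^2r_\beta,\tag{A.7}$$

where the $r_\beta$ are centered and uniformly Lipschitz. The multiplier is continuous in $\beta$.

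*Step 1: the upper bound.* We have $\|\psi_\beta\|=1+O(a^2)$. Let $\mathcal W$ be the isonormal Gaussian process on $L^2$, so that $G_\beta=\mathcal W(\psi_\beta)/\|\psi_\beta\|$. By Equation A.1, $|\mathcal W(r_\beta)|\le C\int|\mathcal W(\chi_s)|\,ds$. The right side does not depend on $\beta$ and has bounded second moment. With $g_1,g_2$ independent standard Gaussians,

$$\Delta\le\mathbb E\Big(|g_1|+\frac{a\nu K}{2}|g_2|\Big)^2+O(a^2)=1+\frac{2K\nu}{\pi}a+O(a^2).$$

Theorem 4.2 gives the required bound on $\overline\alpha$.

*Step 2: preparation for the lower bound.* The function $\kappa$ is odd, $C^1$, and not identically zero. So for each $\varepsilon\in(0,1)$ there is $\beta_0$ with $\kappa_0:=\kappa(\beta_0)>(1-\varepsilon)K$ and $\kappa'(\beta_0)\neq0$. For some $\eta\in(0,1)$, $\kappa$ then has a continuous right inverse on the two intervals $\pm\kappa_0[1-\eta,1+\eta]$. Set

$$t=a\nu\kappa_0/2,\qquad\alpha=(1+2t/\pi)^2,$$

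and take $a$ so small that $t\le1$ and $\alpha\le3/2$.

Let $A=M[p_1]$ and $B=M[p_2]$, with columns $A_i$ and $B_i$. Suppose that $v_i\in\pm tw_i[1-\eta,1+\eta]$ for all $i$. By Equation A.7 and Lemma A.1, w.h.p. there are parameters for which

$$|\Phi-(Aw+Bv)|\le Ca^2\sqrt n\,|w|.\tag{A.8}$$

The parameters vary continuously when the pairs $(w_i,v_i)$ with $w_i\neq0$ vary continuously and keep $w_i\ne0$.

Apply Lemma A.2 with $m=m'=n$ and $\gamma=1/2$. By Fact A.1 and the Cauchy–Schwarz inequality, omitting $4\zeta n$ indices lowers $N(z)$ by at most $C\sqrt\zeta\,n|z|$. Hence there are $c,\zeta>0$ such that w.h.p.

$$\sum_{i\in I}\big(|\langle z,A_i\rangle|+|\langle z,B_i\rangle|\big)\ge cn|z|\tag{A.9}$$

for all $z$ and all sets $I$ that omit at most $4\zeta n$ indices.

*Step 3: an approximate zero.* Let $V$ be the set of pairs $(w,v)$ such that

- $|w|\le2$ and $|v_i|=t|w_i|$ for all $i$;
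- $|(w_i,v_i)|\le n^{-2/5}$ for all $i$;
- $|w_i|\ge\zeta/\sqrt n$ for all but at most $4\zeta n$ indices.

We claim that, for small $a$, w.h.p. some $(w,v)\in V$ satisfies

$$|Aw+Bv|\le Ct^{5/4}\sqrt n.\tag{A.10}$$

By Lemma A.3, it suffices to prove this when $A$ and $B$ are independent standard Gaussian matrices.

Let $s$ be the least singular value of $A$, and write $Aw^0=sz$ with $w^0$ and $z$ unit vectors. With a random choice of sign, $w^0$ is uniform on the sphere. By Fact A.3, $s/\sqrt n\to2t/\pi$.

Put $g=B^Tz$ and $v_i^0=-t|w_i^0|\operatorname{sign}(g_i)$. Given $A$, the vector $g$ is standard Gaussian and independent of $(I-zz^T)B$. Therefore

$$\frac{\langle z,Bv^0\rangle}{\sqrt n}=-\frac t{\sqrt n}\sum_i|w_i^0||g_i|\to-\frac{2t}{\pi}$$

in probability. Since $|v^0|=t$, we can also write $(I-zz^T)Bv^0=t(I-zz^T)g'$, where $g'$ is standard Gaussian in $\mathbb R^k$ and independent of $A$. The components along $z$ cancel, leaving

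$$Aw^0+Bv^0=tg'+o(\sqrt n)$$

in probability.

We remove most of $tg'$ by a small change of weights. Let $A^\circ$ consist of the first $m=\lfloor(1-\sqrt t)n\rfloor$ columns of $A$. By Fact A.3, w.h.p. its least singular value is at least $t^{1/2}\sqrt n/3$. Let $w^1=-t(A^\circ)^+g'$, padded with zeros, where $+$ denotes the pseudoinverse.

W.h.p. $|w^1|\le6\sqrt t$. Given $A$, each coordinate of $w^1$ is centered Gaussian with variance at most $9t/n$. The vector $tg'+Aw^1$ is the projection of $tg'$ onto a subspace that is independent of $g'$ and has dimension $k-m\le C\sqrt t\,n$. So w.h.p. its norm is at most $Ct^{5/4}\sqrt n$.

Set $w=w^0+w^1$ and $v_i=-t|w_i|\operatorname{sign}(g_i)$. Then $|v-v^0|\le6t^{3/2}$ and w.h.p. $\|B\|\le C\sqrt n$. Inequality A.10 follows.

It remains to check that $(w,v)\in V$. W.h.p. $\|w\|_\infty\le C\sqrt{\log n/n}$, and at most $2\zeta n$ coordinates satisfy $|w_i^0|<2\zeta/\sqrt n$. At most $36tn/\zeta^2$ coordinates satisfy $|w_i^1|>\zeta/\sqrt n$. For small $t$, this last number is below $\zeta n$, and $|w|\le2$. The claim is proved.

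*Step 4: exact solutions.* Return to the original $A$ and $B$, and fix a pair $(w,v)$ from Step 3. Let $I=\{i:|w_i|\ge\zeta/\sqrt n\}$. For $i\in I$, allow $w_i$ and $v_i$ each to change by at most $\eta\zeta t/(4\sqrt n)$. Their signs are preserved, $|v_i|/(t|w_i|)$ stays in $[1-\eta,1+\eta]$, and $|w|$ stays below $3$.

By Inequality A.9 and Observation A.1, these changes can add to $Aw+Bv$ any vector $Y$ with

$$|Y|\le\rho:=c\eta\zeta t\sqrt n/4,$$

and they can be chosen continuous in $Y$. By Inequalities A.8 and A.10, the resulting parameters satisfy

$$|\Phi-Y|\le C(t^{5/4}+a^2)\sqrt n.$$

Since $t$ is a fixed multiple of $a$, this is at most $\rho/2$ for small $a$. Proposition 3.1 gives

$$\underline\alpha\ge(1+2t/\pi)^2\ge1+(1-\varepsilon)\frac{2K\nu}{\pi}a$$

for all sufficiently small $a$. As $\varepsilon$ is arbitrary, Formula 4.2 follows. ////

**Proof of Theorem 5.2** - The function $\kappa=S''/S'$ is nonincreasing. If it is unbounded, we may assume after reflection that $\kappa(t)\to-\infty$ as $t\to\infty$. For $u\ge t$ we have $S'(u+\delta)\le e^{\delta\kappa(t)}S'(u)$. Integrating over $u\ge t$ shows that the upper tail is thin, and Theorem 4.1 gives (a).

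If $\kappa$ is bounded, then $S'(\beta+ax)/S'(\beta)=1+O(a)$, uniformly in $\beta$ and in bounded $x$. So a positive multiple of $f_\beta$ equals $p_1+ar_\beta$, where the $r_\beta$ are centered and uniformly Lipschitz. The argument of Step 1 in the preceding proof gives $\Delta\le1+O(a)$, and Theorem 4.2 gives (b). ////
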